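# Primal backward–backward splitting is optimal without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal backward–backward splitting (PBBS) was recently derived from a duality between algorithms that needs no convexity, but its convergence was established only for convex problems. We show that the second objective term may be arbitrary, provided that the Lagrangian has a saddle point. PBBS then finds the global solution from every starting point. We also determine the exact minimax error on this class of problems. After $K$ proximal calls to the nonconvex term, the averaged PBBS iterate has squared error at most $R^2/(\rho^2(K+1))$, where $\rho$ is the regularization parameter and $R$ bounds a multiplier. No method has a better guarantee, even if it is randomized, chooses its proximal parameters freely and knows the convex term completely. When the convex term is smooth, we obtain the minimax error in closed form for every condition number and every $K$. It is attained by the alternating minimization algorithm with an explicit step schedule.

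## 1 Introduction

We study problems of the form

$$
\operatorname*{minimize}_{(x,z)\in\mathcal H_x\times\mathcal H_z}\quad f(x)+\frac\rho2\|Ax\|^2+g(z)\quad\text{subject to}\quad Ax+Bz+d=0. \tag{1}
$$

Here $\mathcal H_x,\mathcal H_z,\mathcal H$ are real Hilbert spaces, $A$ and $B$ are bounded linear operators into $\mathcal H$, $d\in\mathcal H$ and $\rho>0$. The function $f$ is convex, while $g$ need not be. Write $\varphi:=f+\frac\rho2\|A\cdot\|^2$. Tseng's alternating minimization algorithm (AMA) [16], with steps $\tau_k>0$, is

$$
\begin{aligned}
x^{k+1}&\in\operatorname*{argmin}_x\ \varphi(x)+\langle\lambda^k,Ax\rangle,\\
z^{k+1}&\in\operatorname*{argmin}_z\ g(z)+\frac{\tau_k}2\big\|Ax^{k+1}+Bz+d+\tau_k^{-1}\lambda^k\big\|^2,\\
\lambda^{k+1}&=\lambda^k+\tau_k(Ax^{k+1}+Bz^{k+1}+d).
\end{aligned} \tag{2}
$$

Calcan, De Marchi and Lindstrom [6] singled out the choice $\tau_k\equiv\rho$ and named it PBBS. They showed that it is dual to backward–backward splitting whether or not the problem is convex. They proved convergence for convex problems and reported good performance on a nonconvex one. They also proposed their duality as a way to bring extrapolation schemes, such as that of [14], to nonconvex problems.

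The usual convergence theorems for splitting methods assume both convexity and the existence of a saddle point. The second hypothesis is meaningful without the first, and expresses that a convex relaxation is exact. This suggests a question.

*If the saddle point is kept and the convexity of $g$ is dropped, does PBBS still converge, and can extrapolation or any other device improve on it?*

Several lines of work bear on this question. For convex $g$, $A=-B=I$ and $d=0$, PBBS is the Dykstra-like algorithm of [2,5], and it can be accelerated [4,7]. General nonconvex splitting theory, such as [15], uses smoothness and a restricted step to obtain stationary points.

The closest work concerns *weak proximal oracles*. Allen-Zhu, Hazan, Hu and Li [1] observed that a rank-truncated proximal step is useful as long as it competes with the solution. Lemma 3.1 below uses their idea. Garber, Livney and Sabach [9] built an augmented Lagrangian method with an $O(1/K)$ ergodic rate on such oracles. Garber [8] recently proved that, under quadratic growth, they do not support accelerated orders of complexity. Separately, Goujaud, Taylor and Dieuleveut [10] showed that the averaged subgradient method is exactly optimal, in function value, for convex functions with a quadratic upper bound. Their rate has the same factor $1/(K+1)$ as our nonsmooth case.

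**Contributions.** Theorem 3.3 shows that PBBS, without modification, converges globally whenever a saddle point exists. Without a saddle point, it controls the iterates in terms of the duality gap.

Our main result is Theorem 4.5. Suppose that $A=-B=I$, $d=0$, that $\nabla f$ is $\ell$-Lipschitz, and that some saddle point has a multiplier of norm at most $R$. The value $\ell=\infty$ stands for no smoothness assumption. The least worst-case squared distance to the solution that can be achieved with $K$ proximal calls to $g$ is exactly

$$
\frac{R^2}{\rho^2}\,E_K,\qquad E_K:=\Big(\frac{\ell}{\ell+2\rho}\Big)^{2(K-m)}\,\frac{1-m\rho/\ell}{m+1},\qquad m:=\min\Big\{K,\Big\lfloor\frac{\ell}{2\rho}\Big\rfloor\Big\}. \tag{3}
$$

For $\ell=\infty$ this means $E_K=1/(K+1)$, and averaged PBBS attains it.

That acceleration can fail for oracles of this kind is known from [8]. What is new here is the exact minimax value and the identification of an optimal method. Our lower bound holds for randomized methods that receive exact proximal points of one fixed function and have unlimited access to $f$. Table 1 compares the result with the convex case.

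| | $g$ convex | $g$ arbitrary, with a saddle point |
|---|---|---|
| $\ell=\infty$: squared error, in units of $R^2/\rho^2$ | at most $4/(K+1)^2$ [4] | exactly $1/(K+1)$ |
| $\rho\le\ell<\infty$: asymptotic error factor per call | $1-\Omega(\sqrt{\rho/\ell})$ [7] | exactly $\ell/(\ell+2\rho)$ |

*Table 1: Guarantees with and without convexity of $g$.*

**Outline.** Section 2 fixes the setting. Section 3 proves convergence and applies it to low-rank and sparse problems. Section 4 proves matching upper and lower bounds.

## 2 Background and Preliminaries

We write $\Gamma_0(X)$ for the proper lower semicontinuous convex functions on $X$. The symbols $\iota_C$, $P_C$ and $N_C$ denote the indicator function, projector and normal cone of a set $C$. Every argmin denotes global minimizers, and ties may be broken arbitrarily.

**Assumption 2.1.** Throughout, $f\in\Gamma_0(\mathcal H_x)$ and $g:\mathcal H_z\to(-\infty,+\infty]$ is proper. The minimization problems in (2) have solutions for all values of their parameters.

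The Lagrangian and dual function of (1) are

$$
\mathcal L(x,z,\lambda):=\varphi(x)+g(z)+\langle\lambda,Ax+Bz+d\rangle,\qquad \psi(\lambda):=\inf_{x,z}\mathcal L(x,z,\lambda).
$$

**Definition 2.2 (Saddle point).** The triple $(x^\star,z^\star,\lambda^\star)$ is a *saddle point* if $Ax^\star+Bz^\star+d=0$ and $(x^\star,z^\star)$ minimizes $\mathcal L(\cdot,\cdot,\lambda^\star)$.

In that case $(x^\star,z^\star)$ solves (1) globally. For $A=-B=I$ and $d=0$, a saddle point exists exactly when the problem with $g$ replaced by its closed convex envelope $g^{**}$ has a KKT pair $(x^\star,\lambda^\star)$ with $g(x^\star)=g^{**}(x^\star)$.

**Definition 2.3 (Smoothness constant).** Let $D_f:=-A\circ(\partial f)^{-1}\circ(-A^*)$ be the Gabay dual operator of $\partial f$ [6]. We fix $\ell\in(0,\infty]$ such that $D_f$ is $\ell^{-1}$-strongly monotone, and set

$$
\varepsilon:=\frac{\rho}{\rho+\ell}\in[0,1),\qquad q:=\frac{1-\varepsilon}{1+\varepsilon}.
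$$

The choice $\ell=\infty$, $\varepsilon=0$ is always admissible. If $A=I$ and $\nabla f$ is $\ell$-Lipschitz, then $\ell$ is admissible, because $\nabla f$ is $\ell^{-1}$-cocoercive by the Baillon–Haddad theorem [3]. For finite $\ell$ we have $q=\ell/(\ell+2\rho)$.

If $x$ minimizes $\varphi+\langle\lambda,A\cdot\rangle$, then $-A^*(\lambda+\rho Ax)\in\partial f(x)$. This gives

$$
-Ax\in D_f(\lambda+\rho Ax) \tag{4}
$$

and, by the subgradient inequality,

$$
\varphi(y)+\langle\lambda,Ay\rangle\ge\varphi(x)+\langle\lambda,Ax\rangle+\frac\rho2\|A(y-x)\|^2\qquad\forall y\in\mathcal H_x. \tag{5}
$$

## 3 PBBS without convexity

The dual backward step of a nonconvex function can be discontinuous. Nevertheless, it does not increase the distance to a saddle point multiplier. We record this in a form that allows a duality gap.

**Lemma 3.1 (Backward step).** *Let $A\bar x+B\bar z+d=0$ with $g(\bar z)<\infty$, and let $\hat\lambda\in\mathcal H$. Put $\Delta_g:=g(\bar z)+\langle\hat\lambda,B\bar z\rangle-\inf(g+\langle\hat\lambda,B\cdot\rangle)$. Then (2) satisfies*

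$$
\|\lambda^{k+1}-\hat\lambda\|^2\le\|\lambda^k-\hat\lambda+\tau_kA(x^{k+1}-\bar x)\|^2+2\tau_k\Delta_g .
$$

*Proof.* Let $\nu:=\lambda^k+\tau_kA(x^{k+1}-\bar x)$, so that $\lambda^{k+1}-\nu=\tau_kB(z^{k+1}-\bar z)$. Compare $z^{k+1}$ with $\bar z$ in the $z$-update, and then use the definition of $\Delta_g$:

$$
\|\lambda^{k+1}\|^2-\|\nu\|^2\le2\tau_k\big(g(\bar z)-g(z^{k+1})\big)\le2\tau_k\Delta_g+2\langle\hat\lambda,\lambda^{k+1}-\nu\rangle .
$$

Completing the squares gives the claim. ∎

Given a saddle point, define

$$
e^k:=\rho^{-1}(\lambda^k-\lambda^\star),\qquad s^k:=A(x^{k+1}-x^\star)+\varepsilon e^k,\qquad t_k:=\tau_k/\rho .
$$

**Lemma 3.2 (One iteration).** *Suppose a saddle point exists. Then the following hold.*

1. *$(1-\varepsilon)\langle e^k,s^k\rangle\le-\|s^k\|^2$. In particular, $\|s^k\|\le(1-\varepsilon)\|e^k\|$.*
2. *If $t_k\varepsilon\le1$, then*

$$
\|e^{k+1}\|^2\le(1-t_k\varepsilon)^2\|e^k\|^2-t_k\Big(\frac{2(1-t_k\varepsilon)}{1-\varepsilon}-t_k\Big)\|s^k\|^2 .
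$$

*Proof.* Put $h:=A(x^{k+1}-x^\star)$. Apply (4) at $\lambda^k$ and at $\lambda^\star$. Strong monotonicity gives

$$
-\langle h,e^k+h\rangle\ge\frac\rho\ell\|e^k+h\|^2 .
$$

Since $\rho/\ell=\varepsilon/(1-\varepsilon)$, this reads $\langle e^k+h,\,h+\varepsilon e^k\rangle\le0$. As $e^k+h=s^k+(1-\varepsilon)e^k$, item 1 follows.

Lemma 3.1 applies at the saddle point with $\Delta_g=0$. It yields

$$
\|e^{k+1}\|\le\|e^k+t_kh\|=\|(1-t_k\varepsilon)e^k+t_ks^k\| .
$$

Expanding the square and using item 1 gives item 2. ∎

**Theorem 3.3 (Convergence of PBBS).** *Let $\tau_k\equiv\rho$, and let $\lambda^0$ be arbitrary.*

1. *Let $(\bar x,\bar z)$ be feasible, let $\hat\lambda\in\mathcal H$, and suppose that $\Delta:=\varphi(\bar x)+g(\bar z)-\psi(\hat\lambda)$ is finite. If $\hat x$ minimizes $\varphi+\langle\hat\lambda,A\cdot\rangle$, then for every $n\ge1$,*
$$
\frac1n\sum_{k=1}^n\|A(x^k-\hat x)\|^2\le\frac{\|\lambda^0-\hat\lambda\|^2}{\rho^2n}+\frac{2\Delta}\rho .
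$$
2. *If a saddle point exists, then $\sum_{k\ge1}\|A(x^k-x^\star)\|^2\le\rho^{-2}\|\lambda^0-\lambda^\star\|^2$. Hence $Ax^k\to Ax^\star$ in norm.*
3. *If moreover $\ell<\infty$, then $(Ax^k,Bz^k,\lambda^k)\to(Ax^\star,Bz^\star,\lambda^\star)$ linearly, with factor $\ell/(\ell+\rho)$.*
4. *Whether or not a saddle point exists, if $\lambda^{k+1}=\lambda^k$ and (1) has finite optimal value, then $(x^{k+1},z^{k+1})$ solves (1) globally.*

*Proof.* (1) By feasibility, $\Delta=\Delta_f+\Delta_g$, where

$$
\Delta_f:=\varphi(\bar x)+\langle\hat\lambda,A\bar x\rangle-\varphi(\hat x)-\langle\hat\lambda,A\hat x\rangle .
$$

Use (5) first with $(\lambda,x,y)=(\lambda^k,x^{k+1},\bar x)$ and then with $(\hat\lambda,\hat x,x^{k+1})$. The sum of the two inequalities is

$$
\langle\lambda^k-\hat\lambda,A(x^{k+1}-\bar x)\rangle\le\Delta_f-\frac\rho2\|A(x^{k+1}-\bar x)\|^2-\frac\rho2\|A(x^{k+1}-\hat x)\|^2 .
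$$

Inserting this into Lemma 3.1 gives

$$
\|\lambda^{k+1}-\hat\lambda\|^2\le\|\lambda^k-\hat\lambda\|^2-\rho^2\|A(x^{k+1}-\hat x)\|^2+2\rho\Delta,
$$

which telescopes.

(2) Apply item 1 at the saddle point, where $\Delta=0$.

(3) Lemma 3.2 gives $\|e^{k+1}\|\le(1-\varepsilon)\|e^k\|$ and $\|A(x^{k+1}-x^\star)\|\le\|s^k\|+\varepsilon\|e^k\|\le\|e^k\|$. The claim for $Bz^k$ follows from the $\lambda$-update.

(4) The pair $(x^{k+1},z^{k+1})$ is feasible. For any feasible $(x,z)$, the $z$-update gives

$$
g(z)+\langle\lambda^k,Bz\rangle+\frac\rho2\|A(x^{k+1}-x)\|^2\ge g(z^{k+1})+\langle\lambda^k,Bz^{k+1}\rangle .
$$

Add (5), taken at $(\lambda^k,x^{k+1},x)$. The quadratic terms cancel, and so do the linear terms by feasibility. ∎

### 3.1 Projections and sparse regression

In this subsection $A=-B=I$ and $d=0$. Let $C$ be closed and convex, and take $f=\iota_C-\langle c,\cdot\rangle$, $g=\iota_D$ and $\rho=1$. PBBS becomes Dykstra's algorithm:

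$$
x^{k+1}=P_C(c-\lambda^k),\qquad z^{k+1}\in P_D(x^{k+1}+\lambda^k),\qquad\lambda^{k+1}=\lambda^k+x^{k+1}-z^{k+1}. \tag{6}
$$

**Corollary 3.4.** *Suppose $x^\star\in C\cap D$ satisfies $c-x^\star\in N_C(x^\star)+N_{\operatorname{conv}D}(x^\star)$. Then (6) gives $x^k\to x^\star$ for every $\lambda^0$. If $D$ is a cone, then also $z^k\to x^\star$.*

*Proof.* The component $\lambda^\star\in N_{\operatorname{conv}D}(x^\star)$ of $c-x^\star$ gives a saddle point, so $x^k\to x^\star$.

Now let $D$ be a cone. Put $\nu^k:=\lambda^k+x^{k+1}-x^\star$ and $\xi_k:=\|\nu^k\|^2-\|\lambda^{k+1}\|^2$, which is nonnegative because $x^\star\in D$. Lemmas 3.1 and 3.2, with $\varepsilon=0$, give

$$
\|\lambda^{k+1}-\lambda^\star\|\le\|\nu^k-\lambda^\star\|\le\|\lambda^k-\lambda^\star\| .
$$

Therefore

$$
\|\nu^k-\lambda^\star\|^2-\|\lambda^{k+1}-\lambda^\star\|^2=\xi_k+2\langle\lambda^\star,x^\star-z^{k+1}\rangle\to0 .
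$$

Both summands are nonnegative, so $\xi_k\to0$.

For $|t|<1$ we have $(1+t)x^\star\in D$, whence $2t\langle\nu^k,x^\star\rangle\le\xi_k+t^2\|x^\star\|^2$. Thus $\langle\nu^k,x^\star\rangle\to0$. Since $\nu^{k+1}-\nu^k=x^{k+2}-z^{k+1}$, it follows that $\langle z^{k+1},x^\star\rangle\to\|x^\star\|^2$.

A projection onto a cone is orthogonal to its residual, so

$$
\|z^{k+1}\|^2=\|\nu^k+x^\star\|^2-\|\lambda^{k+1}\|^2=\xi_k+2\langle\nu^k,x^\star\rangle+\|x^\star\|^2\to\|x^\star\|^2 .
$$

Together these limits give $z^k\to x^\star$. ∎

For example, let $C$ be the symmetric matrices with unit diagonal, and let $D$ be the positive semidefinite matrices of rank at most $r\ge1$. Then (6) is Higham's nearest correlation matrix algorithm [11] with a truncated eigendecomposition. The set $\operatorname{conv}D$ is the semidefinite cone, and the identity matrix is a Slater point. Hence both sequences converge to the nearest correlation matrix, from every start, if and only if that matrix has rank at most $r$. No eigenvalue gap or strict complementarity is needed.

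**Remark 3.5 (A zero duality gap is not enough).** For two closed convex sets, Dykstra's algorithm converges without any multiplier [5]. This fails for nonconvex $D$. In $\mathbb R^3$, take

$$
C=\{v:v_2\ge v_1^2\},\qquad D=\{0,(1,0,1)\},\qquad c=(2,0,0),\qquad\lambda^0=0 .
$$

Then $C\cap\operatorname{conv}D=\{0\}$. For the objective $\frac12\|x-c\|^2$, the multiplier $(0,t,0)$ has dual value at least $4t/(1+2t)$. This tends to the optimal value $2$, so the gap is zero.

The third coordinate of $x^{k+1}+\lambda^k$ always vanishes, and $\lambda_2^k=\sum_{j\le k}x_2^j\ge0$. Suppose that $z^k=0$ for all large $k$. Then $\lambda_1^k\le1$ for large $k$, and the projection onto $C$ satisfies

$$
x_2^{k+1}=(x_1^{k+1})^2,\qquad x_1^{k+1}(1+2\lambda_2^{k+1})=2-\lambda_1^k\ge1 .
$$

The numbers $x_1^{k+1}$ are the positive increments of a sequence bounded above, so they are summable. Then $(\lambda_2^k)$ is bounded, and the last display bounds $x_1^{k+1}$ away from zero. This is a contradiction.

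Thus $z^k=(1,0,1)$ infinitely often, and each time $x_3^{k+1}=1$. The sequence $(x^k)$ does not converge to the solution.

The penalty $g=\gamma\|\cdot\|_0$ used in [6] has convex envelope zero, so a saddle point exists only when the solution is zero. Moving part of the quadratic term into $g$ enlarges the range of Theorem 3.3.

**Corollary 3.6.** *Let $f=\frac12\|U\cdot-w\|^2$ with $U\ne0$, and let $g=\gamma\|\cdot\|_0$ with $\gamma>0$. Suppose PBBS has a fixed point $(\bar x,\bar x,\bar\lambda)$ at which the $z$-update has no tie. Then*

$$
\sigma_0:=\max\Big(\{2\gamma/\bar x_i^2:\bar x_i\ne0\}\cup\{\bar\lambda_i^2/(2\gamma):\bar x_i=0\}\Big)<\rho .
$$

*For $\sigma\in(\sigma_0,\rho)$, run PBBS with $g+\frac\sigma2\|\cdot\|^2$ in place of $g$ and $\rho-\sigma$ in place of $\rho$. From every start it converges to the global minimizer $\bar x$ of (1), linearly with factor $\|U\|^2/(\|U\|^2+\rho-\sigma)$.*

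*Proof.* The point $\bar x$ is obtained by hard thresholding $\bar x+\bar\lambda/\rho$ at level $\sqrt{2\gamma/\rho}$, without ties. Hence $\bar\lambda_i=0$ and $\bar x_i^2>2\gamma/\rho$ on the support of $\bar x$, while $\bar\lambda_i^2<2\gamma\rho$ off it. This gives $\sigma_0<\rho$.

For $\sigma>\sigma_0$, the same inequalities hold with $\sigma$ in place of $\rho$. So $\bar x$ minimizes $g+\frac\sigma2\|\cdot\|^2-\langle\bar\lambda+\sigma\bar x,\cdot\rangle$. Since $\nabla f(\bar x)+\rho\bar x+\bar\lambda=0$, it also minimizes $f+\frac{\rho-\sigma}2\|\cdot\|^2+\langle\bar\lambda+\sigma\bar x,\cdot\rangle$. The reformulated problem, which is equivalent to (1), therefore has a saddle point. Apply Theorem 3.3(3). ∎

The hypothesis is a strict form of exactness of the Boolean, or perspective, relaxation; compare [13].

## 4 The exact minimax error

We first specify the problems and the competing methods.

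**Definition 4.1 (Problem class and methods).** The class $\mathcal P(\rho,\ell,R)$ consists of the instances of (1), in Euclidean spaces of any finite dimension, such that:

- $A=-B=I$ and $d=0$;
- $f\in\Gamma_0$, with $\ell$-Lipschitz gradient if $\ell<\infty$;
- $g$ is proper and lower semicontinuous;
- there is a saddle point with $\|\lambda^\star\|\le R$.

A *$K$-call method* is given $f,\rho,\ell,R$ and $K$. It chooses $K$ pairs $(y,\tau)$ with $\tau>0$, adaptively and possibly at random, by measurable rules. For each pair it receives the set

$$
\operatorname{prox}_{g/\tau}(y/\tau)=\operatorname*{argmin}_z\ g(z)+\frac\tau2\|z\|^2-\langle y,z\rangle
$$

together with the values of $g$ on this set. It then outputs a point $\hat x$.

In this class $g$ has an affine minorant, so Assumption 2.1 holds. The solution $x^\star$ is unique by (5). The methods include AMA, ADMM and Douglas–Rachford splitting, with any extrapolation or adaptive parameter rule that accesses $g$ through such calls.

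Let $m$ be as in (3). For an integer $n\ge0$, we have $n\le\ell/(2\rho)$ if and only if $(2n+1)\varepsilon\le1$. In particular $(m+1)\varepsilon<1$, and

$$
E_K=q^{2(K-m)}\,\frac{1-(m+1)\varepsilon}{(m+1)(1-\varepsilon)} . \tag{7}
$$

### 4.1 An optimal method

Run $K$ iterations of (2) with

$$
\tau_k=\frac{\rho}{\max\{1-(K-k)\varepsilon,\ (1+\varepsilon)/2\}},\qquad k=0,\dots,K-1, \tag{8}
$$

and perform one further $x$-update. For $0\le n\le m$, put $c_n:=1-(2n+1)\varepsilon\ge0$, and let

$$
G:=\sum_{n=0}^mc_n=(m+1)\big(1-(m+1)\varepsilon\big).
$$

Define weights

$$
\omega_0:=\frac1G-\frac{\varepsilon}{1-\varepsilon},\qquad\omega_n:=\frac{c_n}{(1-\varepsilon)G}\quad(1\le n\le m),
$$

and output

$$
\hat u:=\sum_{n=0}^m\omega_n\Big(Ax^{K-n+1}+\frac\varepsilon\rho\big(\lambda^{K-n}-\lambda^K\big)\Big). \tag{9}
$$

For $\ell=\infty$, this is PBBS with the plain average of $Ax^1,\dots,Ax^{K+1}$. The next bound holds in the general setting of Section 2.

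**Proposition 4.2.** *If a saddle point exists, then (8)–(9) satisfy*

$$
\|\hat u-Ax^\star\|^2\le E_K\,\rho^{-2}\|\lambda^0-\lambda^\star\|^2 .
$$

*Proof.* Write $n=K-k$. If $n>m$, then $t_k=2/(1+\varepsilon)$, and Lemma 3.2 gives $\|e^{k+1}\|\le q\|e^k\|$. Hence

$$
\|e^{K-m}\|\le q^{K-m}\|e^0\| . \tag{10}
$$

If $1\le n\le m$, then $t_k=1/(1-n\varepsilon)$. Multiplying Lemma 3.2(2) by $(1-n\varepsilon)^2$ gives

$$
(1-n\varepsilon)^2\|e^{k+1}\|^2+\frac{c_n}{1-\varepsilon}\|s^k\|^2\le\big(1-(n+1)\varepsilon\big)^2\|e^k\|^2 .
$$

Set $r_0:=(1-\varepsilon)\|e^K\|$ and $r_n:=\|s^{K-n}\|$ for $1\le n\le m$. The inequalities telescope and, since $c_0=1-\varepsilon$, yield

$$
\sum_{n=0}^mc_nr_n^2\le(1-\varepsilon)\big(1-(m+1)\varepsilon\big)^2\|e^{K-m}\|^2 . \tag{11}
$$

The weights sum to one. They are nonnegative, because $\varepsilon G\le1-(m+1)\varepsilon\le1-\varepsilon$. Thus

$$
\hat u-Ax^\star=\sum_{n=0}^m\omega_ns^{K-n}-\varepsilon e^K .
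$$

Lemma 3.2(1) gives $\|s^K\|\le r_0$. By the triangle and Cauchy–Schwarz inequalities,

$$
\|\hat u-Ax^\star\|^2\le\Big(\frac{\sum_{n=0}^mc_nr_n}{(1-\varepsilon)G}\Big)^2\le\frac{\sum_{n=0}^mc_nr_n^2}{(1-\varepsilon)^2G}.
$$

Now use (11), (10) and (7). ∎

### 4.2 A matching lower bound

We hide the solution among $K+1$ points of equal norm. Equal norms make the choice among these points independent of the proximal parameter. The positions of the points are determined by the following numbers.

For a pair $(\alpha_n,\beta_n)$, write

$$
S_n:=\alpha_n+\beta_n,\qquad T_n:=\alpha_n+\varepsilon\beta_n,\qquad Q_n:=\alpha_n+\varepsilon^2\beta_n .
$$

**Lemma 4.3.** *For every $\theta>1$ there are nondecreasing sequences $(\alpha_n)_{n=0}^K$ and $(\beta_n)_{n=0}^K$ such that*

$$
(\alpha_0,\beta_0)=(1,0),\qquad S_K=\frac{\theta^K}{E_K},\qquad S_n-S_{n-1}>\frac{T_n^2}{Q_n}\quad(1\le n\le K).
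$$

*Proof.* We first treat $\theta=1$, with equality in the last condition. That equality is equivalent to

$$
\frac{(1-\varepsilon)^2\alpha_n\beta_n}{\alpha_n+\varepsilon^2\beta_n}=S_{n-1}. \tag{12}
$$

For $n\le m$, take $\alpha_n=1$ and $\beta_n=n/(1-(n+1)\varepsilon)$. Then

$$
S_n=\frac{(n+1)(1-\varepsilon)}{1-(n+1)\varepsilon}.
$$

For $n\ge1$, the left side of (12) equals $n(1-\varepsilon)/(1-n\varepsilon)=S_{n-1}$.

For $m<n\le K$, which can occur only if $\varepsilon>0$, take

$$
S_n=q^{-2}S_{n-1},\qquad\alpha_n=\frac{\varepsilon S_n}{1+\varepsilon},\qquad\beta_n=\frac{S_n}{1+\varepsilon}.
$$

The left side of (12) is then $q^2S_n=S_{n-1}$. By (7), $S_K=1/E_K$.

Monotonicity needs checking only between $m$ and $m+1$, when $m<K$. In that case $(2m+1)\varepsilon\le1<(2m+3)\varepsilon$. The second inequality gives

$$
\alpha_{m+1}=\frac{(m+1)\varepsilon(1+\varepsilon)}{(1-\varepsilon)(1-(m+1)\varepsilon)}\ge1=\alpha_m .
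$$

The first gives $\beta_m\le1/\varepsilon\le\alpha_{m+1}/\varepsilon=\beta_{m+1}$.

Finally, multiply the $n$th pair by $\theta^n$. Monotonicity is preserved, and by homogeneity $S_n-T_n^2/Q_n=\theta S_{n-1}>S_{n-1}$. ∎

**The instance.** Let $\rho=1$, fix the numbers from Lemma 4.3, and put

$$
R:=\sqrt{S_K},\qquad\zeta:=\sqrt{Q_K}\ge1 .
$$

We work in $\mathbb R^N\times\mathbb R^N$ with $N>K$. Let

$$
f(x',x''):=\frac\ell2\|x''\|^2,
$$

interpreted as the indicator of $\{x''=0\}$ when $\ell=\infty$.

Choose orthonormal vectors $a_0,\dots,a_K$ in the first factor and $b_0,\dots,b_K$ in the second. Let $\Pi_n$ be the orthogonal projector onto $\operatorname{span}\{a_j,b_j:j\le n\}$. With $\alpha_{-1}=\beta_{-1}=0$, define

$$
v_n:=\sqrt{\alpha_n-\alpha_{n-1}}\,a_n+\sqrt{\beta_n-\beta_{n-1}}\,b_n,\qquad\lambda^\star=(\lambda',\lambda''):=\sum_{n=0}^Kv_n,\qquad x^\star:=-(\lambda',\varepsilon\lambda'').
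$$

Then $x^\star$ minimizes $\varphi+\langle\lambda^\star,\cdot\rangle$, and

$$
\|\lambda^\star\|=R,\qquad\|\Pi_nx^\star\|^2=Q_n,\qquad\langle\lambda^\star,\Pi_nx^\star\rangle=-T_n .
$$

Each $v_n$ is nonzero, so we may set

$$
z_n:=(I-\Pi_n)x^\star-\sqrt{Q_n}\,\frac{v_n}{\|v_n\|},\qquad0\le n\le K .
$$

These points are distinct and have norm $\zeta$. Moreover $z_0=x^\star$, and $z_n$ depends only on the vectors $a_j,b_j$ with $j\ge n$. For $n\ge1$, Lemma 4.3 gives

$$
\langle\lambda^\star,x^\star-z_n\rangle=\sqrt{Q_n(S_n-S_{n-1})}-T_n>0 .
$$

Choose $\eta>0$ so that this quantity is at least $n\eta$ for all $1\le n\le K$. The choice does not depend on $N$ or on the orthonormal vectors. Define

$$
g(z):=\begin{cases}-T_K-n\eta&\text{if }z=z_n\text{ for some }0\le n\le K,\\ R\|z\|&\text{otherwise.}\end{cases}
$$

This is a multiple of the norm lowered at finitely many points, so it is lower semicontinuous. It satisfies $g\ge\langle\lambda^\star,\cdot\rangle$, with equality at $x^\star$. Thus $(x^\star,x^\star,\lambda^\star)$ is a saddle point, and the instance belongs to $\mathcal P(1,\ell,R)$.

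Let $g_n$ be the function obtained by lowering $R\|\cdot\|$ in the same way at $z_n,\dots,z_K$ only.

**Lemma 4.4 (One point per call).** *The following holds for all sufficiently small $\delta>0$, with a threshold independent of $N$ and of the orthonormal vectors. If $1\le n\le K$ and $\|\Pi_ny\|\le\delta\|y\|$, then $g$ and $g_n$ give the same reply to $(y,\tau)$ for every $\tau>0$.*

*Proof.* Put $\chi:=\frac12\big(\zeta-\sqrt{\zeta^2-1}\big)>0$ and $M:=2R\zeta/\chi>R$. Take $\delta$ with $\delta\zeta\le\chi$ and $2\delta\zeta M<\eta$.

Let $\Phi:=g+\frac\tau2\|\cdot\|^2-\langle y,\cdot\rangle$, and define $\Phi_n$ from $g_n$ in the same way. We have $\Phi\le\Phi_n$, with equality outside $\{z_0,\dots,z_{n-1}\}$. It therefore suffices to prove that $\Phi(z_j)>\min\Phi_n$ for $j<n$. Note that

$$
(I-\Pi_n)z_j=(I-\Pi_n)z_n=(I-\Pi_n)x^\star .
$$

Suppose first that $\|y\|\le M$. The quadratic terms at $z_j$ and $z_n$ cancel, so

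$$
\Phi(z_j)-\Phi_n(z_n)=(n-j)\eta-\langle\Pi_ny,z_j-z_n\rangle\ge\eta-2\delta\zeta M>0 .
$$

Suppose next that $\|y\|>M$. Since $Q_n\ge1$,

$$
\langle y,z_j\rangle\le\big(\sqrt{\zeta^2-Q_n}+\delta\zeta\big)\|y\|\le(\zeta-\chi)\|y\| .
$$

Also $g(z_j)\ge\langle\lambda^\star,z_j\rangle\ge-R\zeta$. On the other hand, $g_n\le R\|\cdot\|$ gives $\min\Phi_n\le-(\|y\|-R)^2/(2\tau)$. By the inequality of arithmetic and geometric means,

$$
\begin{aligned}
\Phi(z_j)-\min\Phi_n&\ge-R\zeta-(\zeta-\chi)\|y\|+\frac{\tau\zeta^2}2+\frac{(\|y\|-R)^2}{2\tau}\\
&\ge\chi\|y\|-2R\zeta>0 .
\end{aligned}
$$

This completes the proof. ∎

We now choose the orthonormal vectors at random, a standard device in oracle complexity [12,17].

**Theorem 4.5 (Exact minimax error).** *For all $\rho,R>0$, $\ell\in(0,\infty]$ and integers $K\ge0$,*

$$
\inf_{K\text{-call methods}}\ \sup_{\mathcal P(\rho,\ell,R)}\ \mathbb E\|\hat x-x^\star\|^2=\frac{R^2}{\rho^2}E_K .
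$$

*The infimum is attained by (8)–(9) with $\lambda^0=0$. For $\ell=\infty$, this method is averaged PBBS.*

*Proof.* Proposition 4.2 gives the upper bound.

For the lower bound, we first normalize. For $s>0$, the substitution

$$
(f,g)\mapsto\big(\rho s^2f(\cdot/s),\ \rho s^2g(\cdot/s)\big)
$$

maps $\mathcal P(1,\ell/\rho,R)$ bijectively onto $\mathcal P(\rho,\ell,\rho sR)$. It multiplies solutions by $s$ and converts calls into calls. The minimax error therefore equals $R^2/\rho^2$ times a number depending only on $\varepsilon$ and $K$. It suffices to show that the error is at least $1$ when $\rho=1$ and $R^2=\theta^K/E_K$, and then to let $\theta\downarrow1$.

Fix a method and a small $\delta$ as in Lemma 4.4. Draw the orthonormal systems $(a_n)$ and $(b_n)$ uniformly, independently of each other and of the method's randomness. The function $f$ does not depend on them.

Consider a modified run in which the successive calls are answered by $g_K,g_{K-1},\dots,g_1$. Let $y_n$ be the query vector answered by $g_n$, and let $y_0$ be the output. Then $y_n$ depends only on the method's randomness and on the vectors $a_j,b_j$ with $j>n$.

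Conditionally on these, each $a_j$ or $b_j$ with $j\le n$ is uniform on the unit sphere of a subspace of its factor of dimension at least $N-K$. The conditional expectation of $\|\Pi_ny_n\|^2$ is thus at most $(K+1)\|y_n\|^2/(N-K)$. By Markov's inequality and a union bound, the event

$$
\|\Pi_ny_n\|\le\delta\|y_n\|\qquad\text{for all }0\le n\le K
$$

has probability at least $1-(K+1)^2/(\delta^2(N-K))$.

On this event, Lemma 4.4 and induction show that the true run coincides with the modified run. In particular $\hat x=y_0$, and

$$
1=\|\Pi_0x^\star\|\le\|\hat x-x^\star\|+\delta\|\hat x\|\le(1+\delta)\|\hat x-x^\star\|+\delta\zeta .
$$

Averaging over the orthonormal systems shows that some fixed instance satisfies

$$
\mathbb E\|\hat x-x^\star\|^2\ge\Big(1-\frac{(K+1)^2}{\delta^2(N-K)}\Big)\Big(\frac{1-\delta\zeta}{1+\delta}\Big)^2 .
$$

Let $N\to\infty$ and then $\delta\downarrow0$. ∎

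**Remark 4.6.** For finite $\ell$, unmodified PBBS contracts with factor $\ell/(\ell+\rho)$ and does not need to know $\ell$. Since $(\ell/(\ell+\rho))^2\le\ell/(\ell+2\rho)$, it is asymptotically within a factor of two of the optimal number of calls.

## 5 Conclusion

A saddle point is enough for PBBS to solve (1) globally, however nonconvex $g$ may be. On this class the step $\tau=\rho$, which [6] selected for its duality with backward–backward splitting, is exactly minimax optimal when $f$ is a general convex function. For smooth $f$, the schedule (8) is exactly optimal at every horizon.

Gabay duality makes extrapolation schemes available on nonconvex problems, but no such scheme can improve these worst-case guarantees. The lower bound concerns the whole class in high dimension. It leaves room for faster methods that exploit the structure of a particular function $g$.

## References

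1. Z. Allen-Zhu, E. Hazan, W. Hu and Y. Li. Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls. *NeurIPS*, 2017. arXiv:1708.02105.
2. H. H. Bauschke and P. L. Combettes. A Dykstra-like algorithm for two monotone operators. *Pacific J. Optim.* 4, 2008.
3. H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
4. A. Beck and M. Teboulle. A fast dual proximal gradient algorithm for convex minimization and applications. *Oper. Res. Lett.* 42, 2014.
5. J. P. Boyle and R. L. Dykstra. A method for finding projections onto the intersection of convex sets in Hilbert spaces. In *Advances in Order Restricted Statistical Inference*, Springer, 1986.
6. A. Calcan, A. De Marchi and S. B. Lindstrom. Algorithm duality from resolvent Moreau identities. arXiv:2610.29548, 2026.
7. A. Chambolle and T. Pock. An introduction to continuous optimization for imaging. *Acta Numer.* 25, 2016.
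8. D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423, 2026.
9. D. Garber, T. Livney and S. Sabach. Faster projection-free augmented Lagrangian methods via weak proximal oracle. arXiv:2210.13968, 2022.
10. B. Goujaud, A. Taylor and A. Dieuleveut. Optimal first-order methods for convex functions with a quadratic upper bound. arXiv:2205.15033, 2022.
11. N. J. Higham. Computing the nearest correlation matrix—a problem from finance. *IMA J. Numer. Anal.* 22, 2002.
12. A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
13. M. Pilanci, M. J. Wainwright and L. El Ghaoui. Sparse learning via Boolean relaxations. *Math. Program.* 151, 2015.
14. C. Poon and J. Liang. Trajectory of alternating direction method of multipliers and adaptive acceleration. *NeurIPS*, 2019.
15. A. Themelis and P. Patrinos. Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM J. Optim.* 30, 2020.
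16. P. Tseng. Applications of a splitting algorithm to decomposition in convex programming and variational inequalities. *SIAM J. Control Optim.* 29, 1991.
17. B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016. arXiv:1605.08003.
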